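# A Short Consistency Proof for Causal Discovery from Episodic Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data arrives in episodes from unknown contexts, a learner must decide both which episodes belong together and which causal network explains each group. Mian, Mameche, and Vreeken (KDD 2024) state that minimizing a consistent description length over both choices recovers every network up to Markov equivalence. We give a short, self-contained proof based on symmetry. A score cannot see an exchange of two observations within a group, and one application of the Cauchy–Schwarz inequality shows that mixing contexts therefore wastes linearly many bits. The proof needs no case analysis and no decomposition of the score. It does need conditions that the original statement leaves unspecified: the score is an efficient code, and the episodes are large. We show by counterexamples that the statement is false without them.

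**Keywords:** Causal Discovery, Minimum Description Length, Selection Bias

## 1 INTRODUCTION

Score-based causal discovery is well understood for one i.i.d. sample [4, 10]. In practice, however, data often comes in batches whose origins are unknown and whose causal mechanisms may differ. Mian, Mameche, and Vreeken [9] propose to group such *episodes*, fit one network per group, and keep the grouping with the shortest description. Their main theorem [9, Thm. 3.5] says that this is consistent when selection bias is ignorable.

To see why it should be, consider dose and response records from two hospitals, where a drug works at the first and has no effect at the second. Pair each record from the first hospital with one from the second. The values in a pair carry some evidence about which record came from where. A code that treats the hospitals separately benefits from this evidence. A code for the pooled records cannot, because it assigns the same length when the two records trade places. Pooling thus loses a constant number of bits per pair, which eventually outweighs the cost of a second model.

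This observation is enough for a proof. The original argument [9, App. A] decomposes the score over a graph containing the selection variable, treats one context by contradiction, and then distinguishes three ways in which true and estimated groups can overlap. It takes as given that a wrongly assigned sample has a suboptimal likelihood, and refers to [10] for the dominance of likelihood over model cost. We derive the loss from one inequality that never inspects the fitted graphs or mechanisms.

One qualification is needed. Read literally, for *every* consistent decomposable score and *every* way of growing the data, the theorem is false, so we cannot prove it in that form. For known contexts we prove it with no further conditions. For unknown contexts we prove its full conclusion under explicit conditions on the score and the limit, none of which can be dropped.

***Contributions.*** In this paper, we

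- prove episodic consistency using only the chain rule, the Cauchy–Schwarz and Markov inequalities, and a union bound,
- obtain an exponential bound on the probability that a grouping which mixes contexts compresses well,
- delimit the theorem by counterexamples.

Section 2 fixes notation, Section 3 states the results, and Sections 4 and 5 discuss them. The proofs are in Appendix A and the counterexamples in Appendix B.

## 2 PRELIMINARIES

We begin with the setting of [9].

### 2.1 Notation and Problem Setting

We observe variables $X=(X_1,\dots,X_M)$ in episodes $E_1,\dots,E_n$, which together form the data $D$. The smallest episode has $m$ observations. Each episode belongs to one of the contexts $C_1,\dots,C_R$, and $D^r\neq\emptyset$ denotes the pooled data of $C_r$. The learner knows neither $R$ nor the assignment.

A *block* is a nonempty union of episodes. It is *pure* if its episodes share a context. A partition $\Pi$ of $D$ into blocks is *mixed* if some block is not pure. The true partition is $\Pi^*=\{D^1,\dots,D^R\}$.

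Densities and integrals refer to a fixed $\sigma$-finite measure on observations and to its products, for example Lebesgue measure, or counting measure for data of finite precision. For a density $q$ on observations and a dataset $B$, we write $q(B)=\prod_{x\in B}q(x)$. Logarithms are to base 2, and $o_P(m)$ is a term whose ratio to $m$ tends to zero in probability.

### 2.2 Information-theoretic Causal Discovery

A score is a measurable function $L(B;G)$ of a dataset $B$ and a DAG $G$ over $X$. Datasets are unordered, so permuting the observations of $B$ leaves the score unchanged. We write

$$L(B)=\min_G L(B;G),\qquad \hat G(B)=\arg\min_G L(B;G),$$

with a fixed rule for ties. The score is *consistent* if $P(\hat G(B)\sim G^*)\to1$ on i.i.d. samples of growing size, where $G^*$ is the true DAG and $\sim$ is Markov equivalence. It is *decomposable* if it is a model cost plus one term for each variable given its parents. Decomposability is assumed in [9], but our proof does not use it.

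## 3 THEORY

We now state the model, followed by the guarantees.

### 3.1 Causal Model

The first two assumptions are those of [9, Assumptions 3.1, 3.2, 3.4].

**Assumption 3.1** (Episodic data). Each context $C_r$ has a structural causal model over $X$ with DAG $G_r^*$ and density $p_r$, which is Markov and faithful to $G^*_r$. An unobserved categorical sink node $S$ governs selection. Each episode of $C_r$ is drawn from $P^r(X\mid S=s)$ for some value $s$ of positive probability. All observations are independent.

Episode sizes, contexts, and selection values are nonrandom. Contexts with the same distribution have Markov equivalent DAGs by faithfulness, so we count them as one. The $p_r$ are then distinct.

**Assumption 3.2** (Ignorability). In every context, $X_j\perp\!\!\!\perp S\mid \mathbf Z$ for all $j$ and all $\mathbf Z\subseteq X\setminus\{X_j\}$.

The estimator is that of [9, Eq. (3)], with each episode assigned as a whole.

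**Problem Statement.** *Find a partition $\hat\Pi$ of $D$ into blocks that minimizes*

$$L(\Pi)=\sum_{B\in\Pi}L(B),\tag{1}$$

*and report $\hat G(B)$ for each $B\in\hat\Pi$.*

Since blocks carry no labels, we write $\hat G_r\sim G_r^*$ to mean that $\hat G(B)\sim G_r^*$ for *every* $B\in\hat\Pi$ containing data from $C_r$.

### 3.2 Asymptotic Guarantees

Consistency compares graphs on one dataset, whereas Eq. (1) compares scores across datasets. Adding a function of $|B|$ to $L(B;G)$ preserves consistency and decomposability, yet can change $\hat\Pi$. We therefore have to use that $L$ is a description length.

**Assumption 3.3** (Description length).

(a) For every $N$, the Kraft inequality $\int 2^{-L(B)}\,dB\le1$ holds over samples $B=(x_1,\dots,x_N)$.

(b) For every $r$, we have $L(D^r)\le-\log p_r(D^r)+o_P(m)$.

Part (a) expresses that $L$ is a code length in bits, which is how [9, Sec. 2.3] introduces it. Part (b) is our precise form of the premise in [9, Thm. A.2] that the true model is available and that its cost is eventually negligible. When $m$ is proportional to $|D|$, it asks only that the code be universal for $p_r$, that is, have sublinear redundancy [5]. Neither part compares one partition with another.

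For example, take any two-part code $L(B)=\min_h\{\ell(h)-\log q_h(B)\}$, where $h$ specifies a DAG with its mechanisms and $\sum_h2^{-\ell(h)}\le1$. It satisfies (a). If its model class contains each $p_r$, it satisfies (b) with a constant in place of $o_P(m)$.

It remains to say how $|D|$ tends to infinity, which [9] leaves open. Let $\varepsilon(m)$ be the supremum of $P(\hat G(B)\nsim G_r^*)$ over all $r$ and all sizes $N\ge m$ of an i.i.d. sample $B$ from $p_r$. Consistency says that $\varepsilon(m)\to0$.

**Assumption 3.4** (Growing episodes). The causal models are fixed and $m\to\infty$. The number $n$ of episodes is fixed or, more generally, satisfies $n\log n=o(m)$ and $2^n\varepsilon(m)\to0$.

**Theorem 3.5** (Episodic consistency). *Let $L$ be consistent and let Assumptions 3.1 and 3.2 hold.*

*(a) Known contexts. If $|D^r|\to\infty$ in any manner, then $P(\hat G(D^r)\sim G_r^*)\to1$.*

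*(b) Unknown contexts. If Assumptions 3.3 and 3.4 also hold, then with probability tending to one no minimizer of Eq. (1) is mixed, and*

$$\lim_{|D|\to\infty}P\big(\hat G_r\sim G_r^*\ \text{ for all } r\in\{1,\dots,R\}\big)=1 .$$

The theorem allows a context to occupy several blocks, all with a correct graph. The proof in [9] additionally asserts that $\hat\Pi=\Pi^*$. This follows when the redundancy of the code grows regularly.

**Corollary 3.6** (Recovery of the contexts). *In Theorem 3.5(b), let $n$ be fixed and $m\ge c|D|$ for some $c\in(0,1)$. Suppose that on i.i.d. samples $B$ from $p_r$,*

$$L(B)=-\log p_r(B)+(1+o_P(1))\,\lambda_r(|B|),$$

*where $\lambda_r(N)/N^\gamma$ is eventually positive and nonincreasing for some $\gamma<1$. Then $P(\hat\Pi=\Pi^*)\to1$.*

This covers constant, logarithmic, and sublinear power-law redundancies. Finally, we show that the conditions are not artifacts of our proof.

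**Proposition 3.7** (Limits of the theorem). *Even for consistent decomposable scores, graph recovery in Theorem 3.5(b) can fail after any one of the following changes:*

1. *dropping Assumption 3.3(a);*
2. *dropping Assumption 3.3(b), or weakening its $o_P(m)$ to $o_P(|D|)$;*
3. *dropping the restriction on $n$, or letting blocks cut through episodes;*
4. *requiring only that the episode distributions of each context average to $p_r$, in place of Assumption 3.2.*

*Moreover, the assumptions of Theorem 3.5(b) alone do not imply $P(\hat\Pi=\Pi^*)\to1$.*

## 4 RELATED WORK

The model, the objective, and the consistency claim are due to Mian, Mameche, and Vreeken [9]. We know of no proof of their theorem other than the argument given there.

***Different Contexts.*** SpaceTime [7] uses description lengths to group time series into contexts and regimes under a shared graph. Causal mixture models [8] treat latent groups of individual observations. Bryant and Williamson [2] showed that hard assignment of individual observations by maximum likelihood is asymptotically biased. Item 3 of Proposition 3.7 is an instance of the same phenomenon.

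***Compression and Symmetry.*** Closest in spirit to our argument are the homogeneity tests of Ryabko and Astola [11], who use universal codes to detect that samples have different sources, and who also need the samples to grow together. Our tools are known as well. Applying Markov's inequality to the square root of a likelihood ratio is standard in the analysis of minimum description length [1, 5]. Averaging a likelihood over permutations, and using the order within pairs, underlie tests of exchangeability [6, 12]. The quantity $(1+a^2)/2$ in Lemma A.2 arises from the same calculation as in the quantum swap test [3]. Our contribution is to combine these ideas into a proof for Eq. (1).

## 5 DISCUSSION AND CONCLUSION

Episodic consistency rests on three facts: pure blocks are i.i.d., mixed partitions compress badly, and there are few enough blocks for a union bound. Since the proof never examines a graph, it also gives exact DAG recovery whenever the score achieves this on i.i.d. data.

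The proof also shows where the guarantee ends. Ignorability, as formalized in [9], makes $S$ independent of $X$. The weaker idea that biases cancel after pooling does not suffice, because Eq. (1) separates differently biased episodes. Assumption 3.3(b) excludes misspecified model classes, and we have not verified Assumption 3.3 for the particular score of [10]. Our results concern the exact minimizer of Eq. (1), and not the online algorithm of [9].

## REFERENCES

[1] Andrew R. Barron and Thomas M. Cover. 1991. Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37, 4, 1034–1054.

[2] Peter Bryant and John A. Williamson. 1978. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65, 2, 273–281.

[3] Harry Buhrman, Richard Cleve, John Watrous, and Ronald de Wolf. 2001. Quantum fingerprinting. *Phys. Rev. Lett.* 87, 167902.

[4] David Maxwell Chickering. 2002. Optimal structure identification with greedy search. *JMLR* 3, 507–554.

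[5] Peter Grünwald. 2007. *The Minimum Description Length Principle*. MIT Press.

[6] Nick W. Koning. 2023. Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

[7] Sarah Mameche, Lénaïg Cornanguer, Urmi Ninad, and Jilles Vreeken. 2025. SpaceTime: Causal discovery from non-stationary time series. In *AAAI*. arXiv:2501.10235.

[8] Sarah Mameche, Janis Kalofolias, and Jilles Vreeken. 2025. Causal mixture models: Characterization and discovery. In *NeurIPS*.

[9] Osman Mian, Sarah Mameche, and Jilles Vreeken. 2024. Learning causal networks from episodic data. In *KDD*. doi:10.1145/3637528.3671999.

[10] Osman Mian, Alexander Marx, and Jilles Vreeken. 2021. Discovering fully oriented causal networks. In *AAAI*.

[11] Boris Ryabko and Jaakko Astola. 2006. Universal codes as a basis for time series testing. arXiv:cs/0602084.

[12] Aytijhya Saha and Aaditya Ramdas. 2023. Testing exchangeability by pairwise betting. arXiv:2310.14293.

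## A THEORY

We first treat a single context.

**Lemma A.1** (Pure blocks). *Under Assumptions 3.1 and 3.2, each fixed pure block from $C_r$ is an i.i.d. sample from $p_r$.*

*Proof.* By the chain rule and ignorability with $\mathbf Z=\{X_1,\dots,X_{j-1}\}$,

$$p_r(x\mid s)=\prod_j p_r(x_j\mid x_{<j},s)=\prod_j p_r(x_j\mid x_{<j})=p_r(x).\qquad\square$$

Hence $D$ has density $p(D)=\prod_rp_r(D^r)$. For $r\ne r'$, the affinity

$$a_{rr'}=\int\sqrt{p_rp_{r'}}=1-\tfrac12\int\big(\sqrt{p_r}-\sqrt{p_{r'}}\big)^2$$

lies in $[0,1)$. Fix $\delta>0$ such that $(1+a_{rr'}^2)/2\le2^{-\delta}$ for all $r\neq r'$.

**Lemma A.2** (Mixed partitions). *Under Assumptions 3.1, 3.2, and 3.3(a), each fixed mixed partition $\Pi$ satisfies*

$$P\big(L(\Pi)\le-\log p(D)+\delta m/2\big)\le2^{-\delta m/4}.$$

*Proof.* Let $q(D)=2^{-L(\Pi)}$. Multiplying the Kraft inequalities of the blocks gives $\int q\le1$.

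Some block contains episodes from two different contexts $C_r$ and $C_{r'}$. Call their first $m$ observations $x_1,\dots,x_m$ and $y_1,\dots,y_m$. Let $z$ be the rest of $D$, with density $w$. With $u(x,y)=\sqrt{p_r(x)p_{r'}(y)}$, we have

$$\sqrt{p(D)}=\sqrt{w(z)}\,\prod_{i=1}^m u(x_i,y_i).$$

Swapping $x_i$ with $y_i$ changes neither $q$ nor the measure. In $\int\sqrt{qp}$ we may therefore replace each factor $u$ in turn by

$$\bar u(x,y)=\frac{u(x,y)+u(y,x)}2,\qquad\text{where}\qquad\int\bar u^2=\frac{1+2a_{rr'}^2+1}{4}\le2^{-\delta}.$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E\sqrt{q/p}=\int\sqrt{qp}=\int\sqrt q\cdot\sqrt{w}\prod_{i=1}^m\bar u(x_i,y_i)\le\Big(\int q\Big)^{1/2}\Big(\int\bar u^2\Big)^{m/2}\le2^{-\delta m/2}.$$

The event in the lemma is $\sqrt{q/p}\ge2^{-\delta m/4}$, so Markov's inequality gives the claim. $\square$

***Proof of Theorem 3.5.*** Part (a) follows from Lemma A.1 and the consistency of $L$.

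For (b), put $T=-\log p(D)+\delta m/2$. Suppose that $L(\Pi^*)\le T$, that every mixed partition scores above $T$, and that $\hat G(B)$ is in the correct equivalence class for every pure block $B$. Then every minimizer has only pure blocks, and all its graphs are correct.

There are at most $n^n$ partitions and $2^n$ blocks. By Lemmas A.1 and A.2, the supposition fails with probability at most

$$P\big(L(\Pi^*)>T\big)+n^n\,2^{-\delta m/4}+2^n\varepsilon(m).$$

The first term tends to zero by Assumption 3.3(b), summed over $r$. The other two do so by Assumption 3.4. $\square$

This completes the proof of the main theorem. Exact recovery of the contexts takes one more step.

***Proof of Corollary 3.6.*** By the theorem, we need only exclude that some $D^r$, of size $N$, is cut into two or more blocks. Such blocks have sizes $\alpha_iN$ with $\sum_i\alpha_i=1$ and $c\le\alpha_i\le1-c$. Their terms $-\log p_r(B)$ add up to $-\log p_r(D^r)$, whereas for large $N$,

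$$\sum_i\lambda_r(\alpha_iN)\ge\lambda_r(N)\sum_i\alpha_i^\gamma\ge(1-c)^{\gamma-1}\lambda_r(N).$$

The constant $(1-c)^{\gamma-1}$ exceeds one. With probability tending to one, undoing any of the finitely many possible cuts therefore strictly lowers the score. $\square$

## B COUNTEREXAMPLES

***Proof of Proposition 3.7.*** We work on the square $[-\frac12,\frac12]^2$ with Lebesgue measure. Let

$$\sigma(x)=\operatorname{sign}(x_1x_2),\qquad f_\theta(x)=1+\theta\sigma(x)/2,\qquad\theta\in\{-1,0,1\}.$$

The density $f_0$ has the empty DAG. The densities $f_{\pm1}$ have the DAG $X_1\to X_2$, with $X_1$ uniform and $X_2=\operatorname{sign}(X_1)\,U$ for independent noise $U$ of density $1\pm\operatorname{sign}(t)/2$ on $[-\frac12,\frac12]$. There is no selection except in item 4.

Define $L_0(B;G)=2$ if $G$ is empty, and $L_0(B;G)=2-\max_{\theta=\pm1}\log f_\theta(B)$ otherwise. This is a two-part code with two bits per hypothesis, so it satisfies Assumption 3.3 as $m\to\infty$. It is decomposable because all marginals are uniform, and consistent for this model class by the law of large numbers. Also,

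$$2-|B|\le L_0(B)\le2 .$$

We use the scores $L=L_0+\varphi(|B|)$. They remain consistent, and they remain decomposable if we add $\varphi$ to the term of $X_1$. Below, "w.h.p." means with probability tending to one.

1. Take two episodes of size $m$, from $f_0$ and $f_1$, and let $\varphi(N)=-N^2$. Assumption 3.3(b) holds. Pooling costs at most $2-4m^2$, and separating costs at least $4-2m-2m^2$, which is larger. The minimizer thus reports one graph for two inequivalent DAGs.

2. Take the same episodes with $m$ odd. Let $\varphi(N)=N$ for odd $N$ and $\varphi(N)=0$ otherwise. Assumption 3.3(a) holds. Pooling costs at most 2 and separating at least 4, with the same outcome. For the weakened assumption, use $\varphi(N)=\sqrt N$ for odd $N$ instead, and enlarge the $f_0$ episode to size $m^3$. Pooling still costs at most 2, while separating costs at least $4-m+m^{3/2}$ w.h.p.

3. Let $\varphi=0$, and take $n$ episodes of size $m\ge4$ from $f_0$ with $n2^{-m}\to\infty$. Here $m$ may be fixed or growing. W.h.p. some episode has $\sigma=1$ throughout. Splitting it from the rest gives a score of at most $4-m\log\frac32<2$. Any partition with only empty graphs costs at least 2, so the minimizer reports a false edge. If blocks may cut through episodes, any four observations with $\sigma=1$ have the same effect, even for fixed $n$.

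4. Let $\varphi=0$, and take one context $f_0$ with selection $P(S=\theta\mid x)=f_\theta(x)/2$ for $\theta=\pm1$. Draw one episode of size $m$ for each value of $S$. Their densities $f_1$ and $f_{-1}$ average to $f_0$. The data has the same law as data from two contexts $f_1$ and $f_{-1}$ without selection. By Theorem 3.5(b), both episodes receive an edge w.h.p., although the true DAG is empty.

For the last claim, take two episodes of odd size $m$ from $f_0$. Let $\varphi(N)=3$ for even $N$ and $\varphi(N)=0$ otherwise. All assumptions of Theorem 3.5(b) hold. Separating costs at most 4 and pooling costs 5 w.h.p., so the minimizer has two blocks although $R=1$. $\square$
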